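\documentclass[final,1p,times,numbers]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{float,booktabs,arydshln}
\usepackage{hyperref}

\floatstyle{plain}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\checks}{\stackrel{?}{=}}
\newcommand{\sample}{\stackrel{\$}{\leftarrow}}
\newcommand{\pair}[2]{\begin{bmatrix}#1&#2\end{bmatrix}}

\begin{document}

\begin{frontmatter}

\title{Short proofs for elimination-based rank profile certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give short proofs of two theorems of Dumas, Kaltofen, Lucas
and Pernet on interactive certificates with linear communication for matrices
over a field. We first consider their protocol for checking that a non-singular
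matrix has generic rank profile, and derive its soundness bound from one
$2\times2$ determinant identity. Then we prove their theorem on the rank profile
matrix of an arbitrary matrix. For this we use a different protocol, which calls
no other certificate and is analysed by a single induction on the pivots. It
meets all the bounds of the original theorem. For an $m\times n$ matrix of rank
$r$, it exchanges $m+n+7r$ field elements or indices in a linear number of
rounds, and the Verifier needs one matrix-vector product instead of four. With
challenges drawn from a finite set $S$, a false claim is rejected with
probability at least $(1-1/|S|)^{r+2}$.
\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

We work with \emph{interactive certificates} in the sense of~\cite{dk14}. A
\emph{Prover} announces the result of a computation, her \emph{Commitment}. A
\emph{Verifier}, who cannot afford to redo the computation, sends her random
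\emph{Challenges}, collects her \emph{Responses}, and then accepts or rejects. A
certificate is \emph{perfectly complete} if an honest Prover is always accepted.
It is \emph{sound with probability $p$} if a false commitment is rejected with
probability at least $p$, whatever the strategy and computing power of the
Prover. Costs are those of a run with an honest Prover. Time is counted in field
operations, and communication in field elements or indices.

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\F$. It has
\emph{generic rank profile} when its leading principal minors of orders
$1,\dots,r$ are nonzero. Its \emph{rank profile matrix} $\RPM{A}$ is the only
$m\times n$ partial permutation matrix whose leading submatrices have the same
ranks as those of $A$~\cite{dps17}. Challenges are drawn uniformly and
independently from a finite set $S\subseteq\F$ with $|S|\ge2$, and we put
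\[
  q=1-\frac1{|S|}.
\]
As in~\cite{dklp20}, $\mu(A)$ bounds the cost of multiplying $A$ by a vector on
either side, and $\omega>2$ is a feasible exponent for matrix multiplication.

Dumas, Kaltofen, Lucas and Pernet~\cite{dklp20} showed that rank profiles can be
certified without sending any triangular factor. The technical core of their
work and its principal consequence are as follows.
\begin{enumerate}
\item[(A)] \cite[Theorem~4]{dklp20}. Protocol~\ref{cert:grp} below certifies
  that a non-singular $n\times n$ matrix has generic rank profile. It is
  perfectly complete and sound with probability $q^{2n}$, with communication
  $6n$, Prover time $O(n^\omega)$ and Verifier time $\mu(A)+8n$.
\item[(B)] \cite[Theorem~10]{dklp20}. The rank profile matrix has a certificate
  that is perfectly complete and sound with probability $q^{2n}$, with
  communication $m+n+\min(m,n)+17r$, Prover time $O(mnr^{\omega-2})$ and
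  Verifier time $4\mu(A)+m+n+21r$.
\end{enumerate}
These certificates originate in the conference paper~\cite{dlp17}, whose
analysis uses the Desnanot--Jacobi identity and whose probability bounds were
corrected in~\cite{dklp20}. We know of no other proofs.

We first reprove (A) for the same protocol. The argument of~\cite{dklp20}
follows a sequence of predicates attached to partial LU decompositions. It
analyses separately how an error appears, in three subcases, and how it
propagates. We observe that the $2\times2$ determinant used there for the
propagation does both jobs, which leaves a short induction on the matrix.

We then prove (B), without using (A). In~\cite{dklp20}, statement (B) comes at
the end of a chain of certificates: triangular equivalence, generic rank
profile, LDUP decomposition, rank bounds, row and column rank profiles, and the
invertible case (Theorems~3 to~9 and Proposition~1 there). The general case then
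follows by a reduction from~\cite{dps17}. We replace this chain by one protocol
and one induction. The reason this works is that, once a pivot has been
committed correctly, the bilinear term cancels from the Verifier's test. What
remains is the same test for the Schur complement, plus an \emph{affine}
function of two fresh challenges. Our protocol differs from the composite
Protocol~11 of~\cite{dklp20}, which we do not analyse.\footnote{In the arXiv
version, that protocol has what appears to be an indexing slip. It omits the
first column of the matrix $V$ displayed in \cite[\S\,4.2]{dklp20}, so that
$A=[\,1\ \ 1\,]$ passes with the column rank profile $(2)$.} It meets every
bound in (B), and improves those on communication, Verifier time and soundness.

The ingredients of the protocol are not new. Testing a product on random vectors
is due to Freivalds~\cite{freivalds79}. Three further devices come
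from~\cite{dlp17,dklp20}: releasing a challenge one coordinate at a time to
enforce a triangular shape, committing the diagonal so that the Verifier can
complete the responses himself, and checking the shape of the right factor with
an extra projection (Protocols~4, 6 and~10 of~\cite{dklp20}). Showing that an
error survives each round is the usual way to analyse the sumcheck
protocol~\cite{lfkn92}. What we add is the direct induction, and a schedule of
challenges under which it applies to rectangular and singular matrices. The
completeness and soundness proofs are self-contained. Published algorithms are
used only to bound the Prover's time.

We write $\xi\sample S$ when the Verifier draws a challenge. For lists of
indices $\mathcal I$ and $\mathcal J$, the submatrix $A_{\mathcal I,\mathcal J}$
has its rows and columns in the listed order, and $*$ stands for all indices.

\section{Certificate toolbox}

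\subsection{Affine functions of the challenges}

We need only the degree one case of the DeMillo--Lipton/Schwartz/Zippel
lemma~\cite{dl78,schwartz80,zippel79}.

\begin{lemma}\label{lem:affine}
Let $f\colon\F^a\to\F^b$ be an affine map that is not identically zero. If $\xi$
is uniform in $S^a$, then $f(\xi)\ne0$ with probability at least $q$.
\end{lemma}

\begin{proof}
Either $f$ is a nonzero constant, or some coordinate of $f$ involves some
variable. In the second case, once the other variables are fixed, at most one
value of that variable is a root.
\end{proof}

By conditioning on her coins, we may take a dishonest Prover to be
deterministic. We say that a quantity is \emph{settled} before a challenge if it
is a function of the earlier messages. Lemma~\ref{lem:affine} applies,
conditionally on those messages, to any affine map whose coefficients are
settled before its arguments are drawn.

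\subsection{Pivots and the rank profile matrix}\label{ssec:pivots}

We use Gaussian elimination with the lexicographic pivot search of~\cite{dps17}
and with no permutations. If $A\neq0$, let $d=A_{i,j}$ be the leftmost nonzero
entry of its topmost nonzero row, and write
\begin{equation}\label{eq:step}
  A=\ell u^T+A',\qquad \ell=A_{*,j},\qquad u^T=d^{-1}A_{i,*}.
\end{equation}
Rows $1,\dots,i$ and column $j$ of $A'$ are zero, and zero columns of $A$ remain
zero in $A'$. The \emph{pivot list} of $A$ is the triple $(i,j,d)$ followed by
the pivot list of $A'$. The pivot list of a zero matrix is empty.

Let $(i_k,j_k,d_k)_{k}$ be the pivot list of $A$. It is \emph{admissible},
meaning that the row indices $i_k$ increase strictly, the column indices $j_k$
are distinct, and the $d_k$ are nonzero. Collecting the successive vectors
$\ell$ and $u^T$ gives a factorization $A=LU$ in which
\begin{enumerate}
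\item[(L)] the first nonzero entry of $L_{*,k}$ is $d_k$, in row $i_k$;
\item[(U)] the first nonzero entry of $U_{k,*}$ is $1$, in column $j_k$, and
  $U_{k,j_l}=0$ for $l<k$.
\end{enumerate}
This is a form of the generalized Bruhat
decomposition~\cite{malaschonok10,dps17}, and the next lemma is known
from~\cite{dps17}.

\begin{lemma}\label{lem:rpm}
The nonzero entries of $\RPM{A}$ are at the positions $(i_k,j_k)$. In particular
the pivot list has length $r$.
\end{lemma}

\begin{proof}
Restrict $A=\sum_kL_{*,k}U_{k,*}$ to its leading $i\times j$ submatrix. Only the
terms with $i_k\le i$ and $j_k\le j$ survive. Their truncated columns $L_{*,k}$
start in distinct rows, so they are independent, and likewise for their
truncated rows $U_{k,*}$. The rank of the submatrix is therefore the number of
positions $(i_k,j_k)$ that it contains.
\end{proof}

\section{Interactive certificates with linear communication}

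Both protocols below involve challenge vectors $\phi,\psi,\lambda$ and response
vectors $x,y,z$. For an honest Prover, $x=U\phi$, $y=U\psi$ and
$z^T=\lambda^TL$, where $A=LU$. In both, the final test is that the
\emph{discrepancy}
\[
  \Delta=\lambda^TA\pair{\phi}{\psi}-z^T\pair{x}{y}\in\F^{1\times2}
\]
is zero. Both proofs start from the last round, which concerns the first pivot.

\subsection{Generic rank profile certificate}

A non-singular matrix has generic rank profile exactly when it is the product of
a lower triangular matrix $L$ and an upper triangular matrix $U$.
Protocol~\ref{cert:grp} is Protocol~5 of~\cite{dklp20}.

\begin{protocol}[htbp]
\centering
{\def\arraystretch{1.25}
\begin{tabular}{|l c l|}
\hline
Prover & & Verifier\\
\multicolumn{3}{|c|}{$A\in\F^{n\times n}$ non-singular}\\
\hdashline
$A=LU$ & $\xrightarrow{\text{generic rank profile}}$ & \\
\hdashline
\multicolumn{3}{|l|}{\textbf{for} $i=n,\dots,1$:}\\
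 & $\xleftarrow{\ \phi_i,\,\psi_i\ }$ & $\phi_i,\psi_i\sample S$\\
\quad$x_i=(U\phi)_i$, $y_i=(U\psi)_i$ & $\xrightarrow{\ x_i,\,y_i\ }$ & \\
 & $\xleftarrow{\quad\lambda_i\quad}$ & $\lambda_i\sample S$\\
\quad$z_i=(\lambda^TL)_i$ & $\xrightarrow{\quad z_i\quad}$ & \\
\hdashline
 & & $z^T\pair{x}{y}\checks(\lambda^TA)\pair{\phi}{\psi}$\\
\hline
\end{tabular}}
\caption{The generic rank profile certificate of~\cite{dklp20}}
\label{cert:grp}
\end{protocol}

\begin{theorem}\label{th:grp}
For a non-singular $A\in\F^{n\times n}$, Protocol~\ref{cert:grp} is a perfectly
complete certificate of generic rank profile, sound with probability $q^{2n}$.
Its communication is $6n$, the Prover time is $O(n^\omega)$, and the Verifier
time is at most $\mu(A)+8n$.
\end{theorem}

\begin{proof}
If the Prover is honest, the triangular shapes of $L$ and $U$ let her compute
each response from the challenges already received, and $A=LU$ gives $\Delta=0$.

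Suppose that $A$ does not have generic rank profile. We show by induction on $n$
that $\Delta\ne0$ with probability at least $q^{2n}$. There is no such
non-singular matrix for $n=1$, so let $n\ge2$. Put $\Phi=\pair{\phi}{\psi}$ and
$X=\pair{x}{y}$, with first rows $\Phi_1$ and $X_1$, and let a prime denote the
deletion of the first row. Write
\[
  A=\begin{bmatrix}d&b^T\\c&W\end{bmatrix},\qquad
  a=\lambda'^Tc,\qquad e=b^T\Phi',\qquad f=\lambda'^TW\Phi'-z'^TX'.
\]
The scalar $a$ and the vectors $e,f\in\F^{1\times2}$ are settled before the last
round, and
\[
  \Delta=\lambda_1v+w-z_1X_1,\qquad\text{where}\quad
  v=d\Phi_1+e,\quad w=a\Phi_1+f.
\]
Since the $2\times2$ determinant is bilinear and alternating,
\[
  \det(v,w)=\det(\Phi_1,g)+\det(e,f),\qquad\text{where}\quad g=df-ae.
\]
If $g\neq0$, then $v$ and $w$ are independent with probability at least $q$, by
Lemma~\ref{lem:affine}. In that event any two of the vectors $\lambda_1v+w$ are
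independent, so at most one of them is a multiple of $X_1$. As $X_1$ is sent
before $\lambda_1$ is drawn, we obtain $\Pr[\Delta\neq0]\ge q^2\Pr[g\ne0]$. It
remains to see that $\Pr[g\ne0]\ge q^{2n-2}$.
\begin{itemize}
\item If $d=0$, then $b$ and $c$ are nonzero because $A$ is non-singular. Thus
  $a$ and $e$ are nonzero linear functions of disjoint sets of challenges, and
  $g=-ae$ is nonzero with probability at least $q^2\ge q^{2n-2}$.
\item If $d\ne0$, then $g/d=\lambda'^T(W-cb^T/d)\Phi'-z'^TX'$. This is the
  discrepancy of the first $n-1$ rounds, viewed as a run of the protocol on the
  Schur complement $W-cb^T/d$. The leading principal minors of that matrix are
  those of $A$ of orders $2,\dots,n$, divided by $d$. So it is non-singular
  without generic rank profile, and the induction hypothesis applies.
\end{itemize}

Finally, six vectors of length $n$ are exchanged. The Prover computes one LU
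decomposition, in time $O(n^\omega)$~\cite{bh74}, and three matrix-vector
products. The Verifier computes $\lambda^TA$ and four dot products.
\end{proof}

\subsection{Rank profile matrix certificate}

Now $A$ is arbitrary, and $A=LU$ is the factorization of
\S\,\ref{ssec:pivots}. In Protocol~\ref{cert:rpm} the Prover commits the whole
pivot list, which determines $\RPM{A}$ by Lemma~\ref{lem:rpm}. The two right
challenge vectors are then released in different orders. The vector $\psi$ comes
first and follows the columns. It serves to detect a nonzero entry that the
pivot search has skipped. The vector $\phi$ is supported on the committed
columns and follows the rows, together with $\lambda$. It serves to detect a
wrong pivot value or a wrong response~$z$.

\begin{protocol}[htbp]
\centering
{\small\def\arraystretch{1.35}
\begin{tabular}{|l c l|}
\hline
Prover & & Verifier\\
\multicolumn{3}{|c|}{$A\in\F^{m\times n}$}\\
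\hdashline
pivot list of $A$, and $A=LU$ & $\xrightarrow{(i_k,j_k,d_k)_k}$ &
  is the list admissible?\\
\hdashline
\multicolumn{3}{|l|}{\textbf{for} $j=n,\dots,1$:}\\
 & $\xleftarrow{\quad\psi_j\quad}$ & $\psi_j\sample S$\\
\quad\textbf{if} $j=j_k$: $y_k=\sum_{h\ge j}U_{k,h}\psi_h$ &
  $\xrightarrow{\quad y_k\quad}$ & \\
\hdashline
\multicolumn{3}{|l|}{\textbf{for} $i=m,\dots,1$:}\\
\quad\textbf{if} $i=i_k$:
  $\begin{cases}\bar x_k=\sum_{l>k}U_{k,j_l}\phi_{j_l}\\
                \bar z_k=\sum_{h>i}\lambda_hL_{h,k}\end{cases}$ &
  $\xrightarrow{\ \bar x_k,\,\bar z_k\ }$ & \\
 & $\xleftarrow{\quad\phi_{j_k}\quad}$ &
  \textbf{if} $i=i_k$: $\phi_{j_k}\sample S$\\
 & $\xleftarrow{\quad\lambda_i\quad}$ & $\lambda_i\sample S$\\
\hdashline
 & & $\phi_j=0$ if $j$ is none of the $j_k$\\
 & & $x_k=\phi_{j_k}+\bar x_k$, \ $z_k=d_k\lambda_{i_k}+\bar z_k$\\
 & & $z^T\pair{x}{y}\checks(\lambda^TA)\pair{\phi}{\psi}$\\
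 & & Read $\RPM{A}$ from the $(i_k,j_k)$\\
\hline
\end{tabular}}
\caption{Pivot list and rank profile matrix of an arbitrary matrix}
\label{cert:rpm}
\end{protocol}

\begin{theorem}\label{th:rpm}
For $A\in\F^{m\times n}$ of rank $r$, Protocol~\ref{cert:rpm} is a perfectly
complete certificate for the pivot list of $A$, and hence for $\RPM{A}$. It is
sound with probability $q^{\min(r+2,\,m+1,\,n+1)}$. Its communication is
$m+n+7r$, the Prover time is $O(mnr^{\omega-2})$ (read $O(mn)$ if $r=0$), and
the Verifier time is at most $\mu(A)+2n+9r$.
\end{theorem}

\begin{proof}
If the Prover is honest, each of her responses uses only challenges already
received. Properties (L) and (U) give $x=U\phi$, $y=U\psi$ and
$z^T=\lambda^TL$, so $\Delta=0$.

Suppose now that she commits an admissible list $(i_k,j_k,d_k)_k$ other than the
pivot list of $A$, and let $t$ be the length of the longest common prefix of the
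two lists. Then $t\le r$. Also $t<\min(m,n)$, because the lists are different
and neither is longer than $\min(m,n)$. It is therefore enough to prove, for all
$A$ and by induction on $t$, that
\[
  \Pr[\Delta\ne0]\ge q^{t+2}.
\]

\emph{Case $t=0$.} Let $i$ be the first row that is either nonzero in $A$ or
named in the commitment, and put $a^T=A_{i,*}$. There is such a row, since the
lists are not both empty. After $\lambda_i$ is drawn the Prover sends nothing
more, and the remaining challenges only multiply zero rows. So $\Delta$ is an
affine function of $\lambda_i$ whose coefficients are settled before
$\lambda_i$. By Lemma~\ref{lem:affine}, it suffices to show that the coefficient
$g=\pair{g_1}{g_2}$ of $\lambda_i$ is nonzero with probability at least $q$. In
each of the following situations, this follows from the same lemma.
\begin{itemize}
\item Row $i$ is not named in the commitment. Then $a\ne0$, and $g_2=a^T\psi$ is
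  a nonzero linear form in $\psi$.
\item $i=i_1$ and $a_{j_1}\ne d_1$. Then $g_1=a^T\phi-d_1x_1$ equals
  $(a_{j_1}-d_1)\phi_{j_1}$ plus terms settled before $\phi_{j_1}$.
\item $i=i_1$ and $a_{j_1}=d_1$. As $(i_1,j_1,d_1)$ is not the first pivot of
  $A$, the first nonzero entry $a_j$ of $a$ has $j<j_1$. Hence $y_1$ is sent
  before $\psi_j$ is drawn, and $g_2=a^T\psi-d_1y_1$ equals $a_j\psi_j$ plus
  terms settled before $\psi_j$.
\end{itemize}

\emph{Case $t\ge1$.} Now $(i_1,j_1,d_1)$ is the first pivot of $A$. Write
$A=\ell u^T+A'$ as in~\eqref{eq:step}. Delete from the exchange this first
triple and the messages $y_1,\bar x_1,\bar z_1,\phi_{j_1}$. No response comes
after $\phi_{j_1}$, so what is left is a run of the protocol on $A'$, with a
false commitment whose common prefix with the pivot list of $A'$ has length
$t-1$. Since column $j_1$ of $A'$ is zero, the discrepancy of that run is
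\[
  \Delta'=\lambda^TA'\pair{\phi}{\psi}-\sum_{k\ge2}z_k\pair{x_k}{y_k}.
\]
By induction, $\Delta'\neq0$ with probability at least $q^{t+1}$. Let
\[
  \alpha=\lambda^T\ell-z_1,\qquad \beta=u^T\phi-x_1,\qquad \gamma=u^T\psi-y_1
\]
be the errors in the responses for the first pivot. The quantities
$\Delta',\alpha,\beta,\gamma$ are all settled before $\phi_{j_1}$ and
$\lambda_{i_1}$ are drawn. Indeed, $A'$ vanishes in column $j_1$ and in rows
$1,\dots,i_1$, the vector $\ell$ vanishes above row $i_1$, and the terms
$d_1\lambda_{i_1}$ and $\phi_{j_1}$ cancel in $\alpha$ and $\beta$. Now
\begin{align*}
  \Delta&=\Delta'+(z_1+\alpha)\pair{x_1+\beta}{y_1+\gamma}-z_1\pair{x_1}{y_1}\\
        &=\Delta'+z_1\pair{\beta}{\gamma}+\alpha\pair{x_1+\beta}{y_1+\gamma}.
\end{align*}
Thus $\Delta$ is an affine function of $(\phi_{j_1},\lambda_{i_1})$, in which
$\phi_{j_1}$ has coefficient $\pair{\alpha}{0}$ and $\lambda_{i_1}$ has
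coefficient $d_1\pair{\beta}{\gamma}$. If this function is identically zero,
then $\alpha=\beta=\gamma=0$, and therefore $\Delta'=0$. Lemma~\ref{lem:affine}
gives $\Pr[\Delta\ne0]\ge q\Pr[\Delta'\ne0]\ge q^{t+2}$, which proves soundness.

Finally we count the costs. The commitment has size $3r$, the vectors $\lambda$
and $\psi$ have total size $m+n$, and each of $y,\bar x,\bar z,\phi$ contributes
$r$. After computing $\lambda^TA$, the Verifier spends $3r$ operations on $x$
and $z$, at most $2n$ on the dot product with $\psi$, and at most $6r$ on the
other three dot products.

The Prover first computes $\RPM{A}$, which can be done deterministically in time
$O(mnr^{\omega-2})$~\cite{dps13,dps17}. This gives her
$\mathcal I=(i_1,\dots,i_r)$ and $\mathcal J=(j_1,\dots,j_r)$. By (L) and (U),
$A_{\mathcal I,\mathcal J}=L_{\mathcal I,*}U_{*,\mathcal J}$ is the unique LU
decomposition of this non-singular matrix with a unit upper triangular factor.
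The two factors, which contain the $d_k$, and their inverses cost
$O(r^\omega)$~\cite{bh74}. Then $L=A_{*,\mathcal J}(U_{*,\mathcal J})^{-1}$ and
$U=(L_{\mathcal I,*})^{-1}A_{\mathcal I,*}$ cost $O((m+n)r^{\omega-1})$, and the
responses cost $O((m+n)r)$. As $(m+n)r\le2mn$, the total is
$O(mnr^{\omega-2})$.
\end{proof}

\begin{corollary}\label{cor:B}
Statement \textup{(B)} holds, with communication $m+n+7r$ and Verifier time at
most $\mu(A)+2\min(m,n)+9r$.
\end{corollary}

\begin{proof}
We have $\RPM{A^T}=\RPM{A}^T$, so Protocol~\ref{cert:rpm} may be run on
whichever of $A$ and $A^T$ has fewer columns. The soundness exponent is
symmetric in $m$ and $n$, and it is at most $n+1\le2n$.
\end{proof}

Note that the pivot values are certified together with their positions. For a
square matrix, Protocol~\ref{cert:rpm} thus also certifies the determinant. By
(L) and (U), it is $0$ if $r<n$, and otherwise it is $d_1\cdots d_n$ times the
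sign of the permutation $k\mapsto j_k$.

\section{Conclusion}

Table~\ref{tab:summary} compares the two certificates for the rank profile
matrix. The savings have the same source as the shorter proof. The row rank
profile, the column rank profile and the matching between them are no longer
certified separately, because an error in any of them shows up as a first wrong
pivot.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
 & \cite[Theorem~10]{dklp20} & Corollary~\ref{cor:B}\\
\midrule
Prover time & $O(mnr^{\omega-2})$ & $O(mnr^{\omega-2})$\\
Communication & $m+n+\min(m,n)+17r$ & $m+n+7r$\\
Verifier time & $4\mu(A)+m+n+21r$ & $\mu(A)+2\min(m,n)+9r$\\
Rejection of a false claim & $\ge q^{2n}$ & $\ge q^{\min(r+2,\,m+1,\,n+1)}$\\
\bottomrule
\end{tabular}
\caption{Certificates for the rank profile matrix of an $m\times n$ matrix of
rank $r$ over a field, with $q=1-1/|S|$}
\label{tab:summary}
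\end{table}

We have not revisited the other results of~\cite{dklp20}. In particular, when
only a row or column rank profile is wanted, that paper gives a certificate with
a constant number of rounds. In Protocol~\ref{cert:rpm} the Prover may speak
$2r+1$ times, so our argument does not answer the question, raised there, of a
constant round certificate of comparable cost for the rank profile matrix.

\end{document}
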